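# WHAT IS DIAGNOSTIC SPARSITY WORTH? THE EXACT BUDGET FOR SELECTING THE BETTER AGENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two AI agents may differ appreciably on only a small fraction of queries. We ask how much evaluation budget this fact alone can save. Suppose the agents' deployment values differ by at least $\Delta$, they tie outside an unknown fraction $\rho$ of queries, and evaluations have Gaussian noise. We show that the minimax budget over all adaptive procedures, divided by the budget of random sampling, is asymptotically

$$\sin^2\!\Big(\min\Big\{\sqrt{\kappa\rho\log(\rho/\Delta)},\ \tfrac{\pi}{2}\Big\}\Big),\qquad \kappa=\sqrt{8/(\pi e)}.$$

Sparsity therefore gives a first-order saving exactly when $\rho\log(\rho/\Delta)$ stays below $\pi^2/(4\kappa)\approx2.55$. We also obtain the exact formula when the ties are only approximate. The optimal budget is attained by re-evaluating a query while its running z-score exceeds one in absolute value. This procedure spends a vanishing fraction of its rounds on the queries that distinguish the agents.

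## 1 INTRODUCTION

A team comparing two similar agents often expects them to perform equally well on most tasks. Anonymous (2026) calls the remaining tasks *diagnostic queries*, and calls their rarity *diagnostic sparsity*. That work proposes DASE, which steers evaluation toward such queries, and bounds how many of them it selects. It also notes that its guarantees do not show an advantage in selection accuracy over random sampling.

Whether sparsity yields such an advantage is not obvious. Tied queries contribute only noise, so discarding them should help. However, recognizing a tie takes repeated evaluations, and the gaps on diagnostic queries have unknown signs and sizes. Many small gaps in one direction can outweigh a few large gaps in the other. We therefore ask what diagnostic sparsity is worth by itself, and how long an evaluator should stay on a query that appears diagnostic.

This question is related to the estimation of population functionals from repeated measurements. Without sparsity, adaptive sampling does not improve the rate for estimating a population mean (Wang et al., 2022). Collier et al. (2017) find the minimax rate for the sum of a sparse vector observed once per coordinate. Lee & Valiant (2021) find the order of the adaptive cost of estimating a small fraction of positive coins, given a known separation between the two kinds of coin. The closest work is Zhang et al. (2027), building on 512 Lab (2026). They estimate the average *positive part* of the gap to accuracy $\varepsilon$ when *observed* regressions have frequency at most $\rho$, and obtain order $\rho\varepsilon^{-2}\log(\rho/\varepsilon)$ on large question banks. As in their lower bound, we spread mass over many scales and charge each query its expected number of evaluations. In our problem the target is the signed gap, and tied queries are as noisy as diagnostic ones. The cited bounds also hold only up to constant factors, so they cannot locate the point at which adaptive evaluation starts to beat random sampling.

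In this work, we determine the minimax budget with its leading constant. The key component is the square-root boundary $|S_t|=\sqrt t$, where $S_t$ is the sum of $t$ observed differences on one query. Its critical role for exit times is classical (Blackwell & Freedman, 1964; Breiman, 1967; Shepp, 1967). We show that it also gives an optimal rule for abandoning queries. A query with gap $\theta$ survives this rule with probability of order $\theta^2$, so gaps of every size contribute comparable variance after reweighting.

Our contributions are as follows. First, we prove a lower bound for every adaptive procedure, including those that generate queries from the evaluation history. Second, we introduce One-Sigma Screening (OSS), which matches this bound. Third, we obtain the sharp threshold beyond which random sampling is already minimax. To our knowledge, the budget formula, the threshold, and the optimality of the screening rule are new.

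## 2 PROBLEM SETUP

### 2.1 Setting

We compare two agents, such as a fixed leader and challenger. Queries lie in $[0,1]$, and the deployment distribution $\mathcal D$ is uniform. The conditional value gap $D(x)=\mu_1(x)-\mu_2(x)$ is an unknown measurable function with $|D|\le1$. The difference in deployment values is $V=\mathbb E_{X\sim\mathcal D}D(X)$.

In round $t$, a *procedure* chooses a query $x_t$ and observes the difference in outcomes

$$Y_1(x_t)-Y_2(x_t)=D(x_t)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}N(0,1).$$

The choice may be randomized, may depend on the whole history, and may repeat a query. After at most $T$ rounds, the procedure reports the sign of $V$.

### 2.2 Diagnostic sparsity

A query is *diagnostic* at threshold $u$ if $|D(x)|>u$. The strict inequality lets $u=0$ describe exact ties. We consider the class

$$\mathcal M=\big\{D:\ \mathbb P_{X\sim\mathcal D}(|D(X)|>u)\le\rho,\ \ |V|\ge\Delta\big\}.$$

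Let $T^*$ be the smallest budget at which some procedure has error probability at most $\delta$ throughout $\mathcal M$. The procedure may know $\rho,u,\Delta$.

We fix $\delta\in(0,1/2)$ and $\beta\in[0,1)$, and set $u=\beta\Delta$. All limits are taken along an arbitrary sequence with

$$\rho\to0,\qquad \Delta\to0,\qquad \frac{L}{\log\log(1/\Delta)}\to\infty,\qquad\text{where }L:=\log\frac\rho\Delta. \tag{1}$$

This includes $\rho=\Delta^a$ for $0<a<1$, as well as $\rho\asymp1/\log(1/\Delta)$.

The baseline **Random** reports the sign of the average over $T$ independent deployment queries. Each term has variance $1+o(1)$. By the Berry–Esseen theorem, its required budget is

$$T_{\rm Rand}=(1+o(1))\,q_\delta^2/\Delta^2,\qquad q_\delta:=\Phi^{-1}(1-\delta),$$

where $\Phi$ is the standard normal distribution function. If $u\ge\Delta$, the constant gaps $\pm\Delta$ belong to $\mathcal M$, and the Neyman–Pearson lemma rules out any first-order improvement. This is why we take $\beta<1$.

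### 2.3 The sparsity angle

For $Z\sim N(0,1)$, define

$$\kappa:=\mathbb E|Z^2-1|=\sqrt{\frac8{\pi e}},\qquad \omega:=\min\big\{\sqrt{\kappa\rho L},\ \arccos\beta\big\}.$$

Let $0\le\varphi_0<\varphi_1\le\pi/2$ solve

$$\varphi_1-\varphi_0=\omega,\qquad \sin\varphi_0=\beta\sin\varphi_1. \tag{2}$$

Equivalently, $\cot\varphi_1=(\cos\omega-\beta)/\sin\omega$. Hence

$$\sin^2\varphi_1=\frac{\sin^2\omega}{1-2\beta\cos\omega+\beta^2},\qquad \varphi_1\asymp\omega. \tag{3}$$

We write $[y]_0^1$ for $y$ clipped to $[0,1]$.

## 3 ALGORITHM

### 3.1 Overview

OSS draws queries from $\mathcal D$ and processes them independently, in *runs*. Each run returns a score. *Main runs* use almost all of the budget. A small batch of *side runs* handles gaps of size near $\Delta/\rho$, which main runs confirm too rarely. The parameters are

$$k=\sqrt L,\qquad A=100\sqrt{\log(1/\Delta)},\qquad \gamma_0=\frac{\Delta}{A\rho},\qquad\gamma_1=\frac{A^2\Delta}{\rho},\qquad n_j=\frac{A^2}{\gamma_j^2},$$

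$$\ell=\tfrac12\log n_1,\qquad M=\frac{\kappa\ell}{k\omega},\qquad \Theta=\tan\varphi_1-\tan\varphi_0,\qquad \zeta=\sqrt{\frac{L}{k+\log A}}.$$

We use OSS only when $\varphi_1$ stays away from $\pi/2$. Define

$$\alpha(t)=\varphi_1-\omega\Big[\frac{\log t}{\log n_1}\Big]_0^1,\qquad H(t)=\frac{\cos^2\varphi_1}{\cos^2\alpha(t)},\qquad w(t)=\frac{\sin\alpha(t)}{M\cos\varphi_1}.$$

### 3.2 Evaluation procedure

On a query with gap $\theta$, interpolate the partial sums of its observations by independent Brownian bridges. This gives $S_t=\theta t+W_t$, where $W$ is a standard Brownian motion. Following this path to time $t$ costs $\lceil t\rceil$ rounds. Its z-score is $z_t=S_t/\sqrt t$.

**Start time and deadline.** A main run has start time $t_0=1$ and an independent deadline $\Gamma\le n_1$, with $\mathbb P(\Gamma>t)=H(t)$ for $1\le t<n_1$. A side run has $t_0=\gamma_1^{-2}$ and $\Gamma=n_0$.

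**Admission.** Evaluate the query until time $t_0$. Admit it with probability $\min\{1,(z_{t_0}^2-1)_+/k\}$, and otherwise end the run.

**Screening.** Continue an admitted run until the first time $t\ge t_0$ at which one of the following holds.

- It is *dropped* if $|z_t|\le1$.
- It is *confirmed* if $|z_t|\ge2A$.
- It *expires* if $t\ge\Gamma$ and $|z_t|\le A$, or if $t=10\Gamma$.

For an admitted query, let $\tau=\inf\{t\ge t_0:|z_t|\le1\}$. Otherwise set $\tau=0$ and $w(\tau)S_\tau=0$.

### 3.3 Estimator

The scores combine inverse-probability weighting (Horvitz & Thompson, 1952) with conditioning on a sufficient statistic (Blackwell, 1947). Zhang et al. (2027) use a related correction for two batches, and the random deadline resembles the randomized truncation of Rhee & Glynn (2015).

For a confirmed run, let $\Lambda$ be the last time before confirmation at which $|z_t|\le A$. Put $\hat\theta=S_\Lambda/\Lambda=\pm A/\sqrt\Lambda$.

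For $0<|x|\le2$ and $n=A^2/x^2$, let $\mathbb P^x$ be the law under which $S$ on $[0,n]$ is a Brownian bridge from $0$ to $nx$. For a main run, define

$$p(x)=\mathbb P^x(\tau\wedge\Gamma>n),\qquad \lambda(x)=\mathbb E^x\big[w(\tau)S_\tau;\ \tau<\Gamma\wedge n\big].$$

For $\gamma_0<|x|\le\gamma_1$, let $p'(x)$ be the same survival probability for a side run. These functions do not depend on $D$. The main and side scores are

$$F=\begin{cases}w(\tau)S_\tau&\text{if dropped before }\Gamma,\\[2pt] \dfrac{\hat\theta-\lambda(\hat\theta)}{p(\hat\theta)}&\text{if confirmed and }\gamma_1<|\hat\theta|\le2,\\[6pt]0&\text{otherwise,}\end{cases}$$

$$F'=\begin{cases}\dfrac{\hat\theta-\lambda(\hat\theta)}{p'(\hat\theta)}&\text{if confirmed and }\gamma_0<|\hat\theta|\le\gamma_1,\\[6pt]0&\text{otherwise.}\end{cases}$$

**Algorithm 1** OSS with budget $T$ and slack $\varepsilon$

1. Perform $m=\lfloor(1-\varepsilon)T/(M\Theta\cos^2\varphi_1)\rfloor$ main runs.
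2. Perform $m'=\lceil\zeta\rho k\gamma_1^2/\Delta^2\rceil$ side runs.
3. Return the sign of $\hat V=\frac1m\sum_iF_i+\frac1{m'}\sum_iF_i'$. If the budget runs out first, return either sign.

## 4 THEORETICAL ANALYSIS

We state the optimal budget and its consequences, and then the two bounds from which it follows.

### 4.1 The optimal budget

**Theorem 1** (The value of diagnostic sparsity)**.** *Under (1),*

$$T^*=(1+o(1))\,\frac{q_\delta^2}{\Delta^2}\cdot\frac{\sin^2\omega}{1-2\beta\cos\omega+\beta^2}.$$

The following are immediate from (3).

**Corollary 2** (Comparison with random sampling)**.**

*(a) If $\rho L\to b\in[0,\infty]$, then $\lim T^*/T_{\rm Rand}<1$ if and only if $\kappa b<(\arccos\beta)^2$. For exact ties, this condition is $b<\pi^2/(4\kappa)\approx2.55$.*

*(b) If $\rho L\to0$, then*

$$T^*=(1+o(1))\sqrt{\frac{8}{\pi e}}\ \frac{q_\delta^2\,\rho\log(\rho/\Delta)}{(\Delta-u)^2}.$$

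For example, with exact ties and $\rho\log(1/\Delta)\to1$, the optimal procedure needs about 69% of Random's budget. If $\rho\log(1/\Delta)\to3$, no procedure has any first-order saving, although the fraction of diagnostic queries tends to zero.

### 4.2 Matching bounds

**Proposition 3** (Lower bound)**.** *Under (1), $T^*\ge(1-o(1))\,q_\delta^2\sin^2\varphi_1/\Delta^2$.*

**Proposition 4** (Guarantee for OSS)**.** *Assume (1) and $\limsup\varphi_1<\pi/2$. Fix $\varepsilon\in(0,1/2)$, and let $T=\lfloor(1+3\varepsilon)q_\delta^2\sin^2\varphi_1/\Delta^2\rfloor$. Then OSS eventually has error probability at most $\delta$ throughout $\mathcal M$. Its expected number of rounds on diagnostic queries is $o(T)$, uniformly over $\mathcal M$.*

Appendices A and B prove these propositions. To deduce Theorem 1, pass to a subsequence on which $\varphi_1$ converges. If the limit is $\pi/2$, Random matches Proposition 3. Otherwise OSS matches it, since $\varepsilon$ is arbitrary.

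Informally, the sine arises because an evaluation has two uses. It measures the average of gaps too small to detect at the current depth, and it helps discover gaps that are just becoming detectable. In the hardest instances, these uses contribute information proportional to $\sin^2a$ and $\cos^2a$, for an angle $a$ that varies with depth. Their sum is constant, so no depth is preferable to another.

The last claim of Proposition 4 complements the diagnostic-count bounds of Anonymous (2026). A procedure can be minimax optimal, and beat Random by an unbounded factor, while spending almost all of its rounds on non-diagnostic queries.

## 5 CONCLUSION

We determined the leading-order budget for selecting the better of two agents under diagnostic sparsity, together with the threshold at which sparsity stops helping. The result isolates sparsity: known smoothness of $D$, or side information about where the agents differ, may permit further savings. The analysis is asymptotic, and the tuning of OSS is chosen for the proof rather than for small budgets. Exact constants for non-Gaussian outcomes, for unknown $\rho$, and for more than two agents remain open.

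## REFERENCES

512 Lab. Testing for task-level regressions in agent evaluation. Zenodo, 2026. doi:10.5281/zenodo.25391007. As cited by Zhang et al. (2027).

Anonymous. Which AI agent actually wins? Active query generation for high-confidence selection. Under review for ICLR 2027, 2026.

D. Blackwell. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18, 1947.

D. Blackwell and D. Freedman. A remark on the coin tossing game. *Annals of Mathematical Statistics*, 35, 1964.

L. Breiman. First exit times from a square root boundary. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 2017.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

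J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

L. A. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 38, 1967.

Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. In *NeurIPS*, 2022.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

X. Zhang, J. Li, Z. Ma, Z. Xia, R. Gan, T. Huo, and S. Song. The value of feedback in measuring model regressions. arXiv:2612.49212, 2027.

## A PROOFS FOR THE LOWER BOUND

This appendix uses the notation of Section 2. All other symbols are local to it.

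### A.1 From one stream to many

A *stream* is a finite sequence of observations that must be read in order. The next lemma decouples streams by charging a common price per observation, in the spirit of Whittle (1988).

**Lemma 5** (Adaptive allocation)**.** *Consider finitely many streams that are independent given an unknown sign. Under sign $\pm$, a stream has law $(1\pm r)P_0$, where $\mathbb E_0r=0$ and $|r|\le\eta$. Both $P_0$ and $r$ may depend on the stream. Let $r_n$ be the $P_0$-conditional mean of $r$ given the first $n$ observations. Suppose that*

$$\mathbb E_0r_\tau^2\le J\,\mathbb E_0\tau$$

*for every stream and stopping time $\tau$. If $\eta\to0$ and $JT\le I$ for a constant $I$, then every rule that adaptively reads at most $T$ observations has error probability at least $\Phi(-\sqrt I)-o(1)$, averaged over the two signs.*

*Proof.* Work under the product of the laws $P_0$. Let $r^i$ be the value of stream $i$'s martingale when the rule ends. The likelihood ratios of the transcript are $\prod_i(1\pm r^i)$.

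We first bound $\sum_i(r^i)^2$. For each stream, define by backward induction

$$U_n=\max_{\tau\ge n}\mathbb E_0[r_\tau^2-J(\tau-n)\mid\mathcal F_n].$$

Then $U_0=0$, $r_n^2\le U_n\le\eta^2$, and $\mathbb E_0[U_{n+1}\mid\mathcal F_n]\le U_n+J$.

In round $t$, the chosen stream's value changes from $U_t^-$ to $U_t^+$, with conditional mean $\bar U_t$. Put $d_t=U_t^-+J-\bar U_t\ge0$ and $\Xi=\sum_t(U_t^+-\bar U_t)$. In unused rounds, set $U_t^\pm=\bar U_t=0$. The final values $U^i$ satisfy

$$\sum_iU^i=\Xi+JT-\sum_td_t.$$

Hence $\mathbb E\sum_iU^i\le I$ and $\mathbb E\sum_td_t\le I$. Orthogonality of martingale increments and telescoping give

$$\mathbb E\Xi^2=\mathbb E\sum_i(U^i)^2+\mathbb E\sum_t\big[(U_t^-)^2-\bar U_t^2\big]\le\eta^2I+2\eta^2\,\mathbb E\sum_td_t\le3\eta^2I.$$

Therefore $\sum_i(r^i)^2\le I+o_P(1)$.

Let $Z_t$ be the sum of the streams' martingales after round $t$, and let $[Z]_t$ be the sum of its squared increments. The increments are bounded by $2\eta$, and $\mathbb E[Z]_T=\mathbb E\sum_i(r^i)^2\le I$. The difference $\sum_i(r^i)^2-[Z]_T$ is a martingale transform of $Z$ with coefficients bounded by $2\eta$. Its variance is thus at most $4\eta^2I$. Expanding the logarithm gives

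$$[Z]_T\le I+o_P(1),\qquad \log\prod_i(1\pm r^i)=\pm Z_T-\tfrac12[Z]_T+o_P(1).$$

The average error is at least half the expected minimum of the two likelihood ratios. It is therefore at least $\frac12\mathbb Ee^{-|Z_T|-[Z]_T/2}-o(1)$.

Fix $I<I_1<I_2$. With $\xi\sim N(0,1)$, put

$$f(z,a)=e^{-I_2/2}\,\mathbb E\exp\big(-|z+\sqrt{I_2-a}\,\xi|\big).$$

Then $f(z,a)\le e^{-|z|-a/2}$, $f(0,0)=2\Phi(-\sqrt{I_2})$, and $f_a+\frac12f_{zz}=0$. All derivatives of $f$ are bounded for $0\le a\le(I_1+I_2)/2$.

Stop when $[Z]$ first exceeds $I_1$, or at $T$. By Taylor's formula, the stopped value of $f(Z,[Z])$ has expectation $f(0,0)+O(\eta)$. Early stopping has probability $o(1)$. The average error is thus at least $\Phi(-\sqrt{I_2})-o(1)$. Let $I_2\downarrow I$. □

### A.2 The hard instances

Fix $\varepsilon\in(0,1/10)$. Let $\omega'=(1-\varepsilon)\omega$, and let $\psi_0,\psi_1$ solve (2) with $\omega'$ in place of $\omega$. By (3), $\sin\psi_1\ge(1-\varepsilon)\sin\varphi_1$. Also $\cos^2\psi_1\ge c_0$ for a constant $c_0=c_0(\varepsilon,\beta)>0$. Set

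$$\ell=(1-\varepsilon)L,\qquad\gamma=e^{-\ell},\qquad\rho'=\frac{\omega'^2}{\kappa\ell}\le(1-\varepsilon)\rho,\qquad B=\frac{(1+\varepsilon)\Delta}{\sin\psi_1}.$$

Note that $u\le B\sin\psi_0$. For $\theta>0$, let $a(\theta)=\psi_0+\omega'[\log(\theta/\gamma)/\ell]_0^1$. On $\gamma\le|\theta|\le1$, define

$$\Pi(d\theta)=\frac{\rho'\,d\theta}{2\ell|\theta|},\qquad h(\theta)=\frac{B\omega'\cos a(|\theta|)}{\rho'\theta}.$$

Since $B\omega'=O(\Delta)$ and $\rho/\rho'=O(L)$,

$$|h|\le\eta_0:=\frac{B\omega'}{\rho'\gamma}=O(Le^{-\varepsilon L}).$$

Thus $G_\pm=(1-\rho')\delta_{\pm u}+(1\pm h)\Pi$ are eventually probability measures, where $\delta_x$ is a point mass. Their means are

$$\pm\big[(1-\rho')u+B(\sin\psi_1-\sin\psi_0)\big]=\pm\Delta\big[1+\varepsilon(1-\beta)-\rho'\beta\big].$$

Divide $[0,1]$ into equal cells, and give each cell a constant gap drawn independently from $G_\pm$. With sufficiently many cells, this instance lies in $\mathcal M$ and has the indicated sign with probability $1-o(1)$.

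We now give the procedure more information. Let $n_*=\lceil\eta_0^2/(\varepsilon B^2)\rceil$. Since $u\le B\le\eta_0$ eventually, $u^2n_*\le2\eta_0^2/\varepsilon\to0$.

- Each cell supplies a stream of $n_*$ evaluations. The last comes with a label, equal to $\theta$ if $|\theta|\ge\gamma$ and to "tie" otherwise.
- There are also $T$ streams, each consisting of one $N(\pm u,1)$ observation.

These streams can simulate any procedure at no extra cost. After a cell's label is read, its further evaluations are either generated from the known $\theta$ or taken from the one-observation streams.

For each stream, let $P_0$ be the average of its two laws, and write those laws as $(1\pm r)P_0$. We embed a cell's partial sums in a Brownian path $S$ with the corresponding drift.

Let $R$ have density $ye^{-y^2/2}$ on $y>0$, and define

$$m(t)=\mathbb E\sin a(R/\sqrt t),\qquad c(t)=\mathbb E\cos^2a(R/\sqrt t).$$

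The function $m$ is nonincreasing, with $m\ge\sin\psi_0$. The function $\cos^2a$ is $(2/\ell)$-Lipschitz in $\log\theta$. Together with Jensen's inequality, this gives

$$c\ge c_0,\qquad|tc'(t)|\le1/\ell,\qquad m^2+c\le1. \tag{4}$$

Write $e_\theta=\cosh(\theta s)e^{-\theta^2t/2}$. Without the label, a cell's two laws have densities $Q\pm(N_1+N_2)$ relative to Wiener measure at $S_t=s$, where

$$Q=(1-\rho')e_u+Q_2,\qquad Q_2=\frac{\rho'}\ell\int_\gamma^1e_\theta\,\frac{d\theta}\theta,$$

$$N_1=(1-\rho')\sinh(us)e^{-u^2t/2}+Bs\,(m(t)-\sin\psi_0),$$

$$N_2=\frac{B\omega'}\ell\int_\gamma^1\cos a(\theta)\,(\sinh\theta s-\theta s)\,e^{-\theta^2t/2}\,\frac{d\theta}{\theta^2}.$$

Here we used the integration by parts $\int e^{-\theta^2t/2}\,d(\sin a(\theta))=m(t)-\sin\psi_0$.

### A.3 A potential function

The constant $\kappa$ and the boundary $|z|=1$ enter through the next lemma. Let $\mathbb E_W$ denote expectation under Wiener measure.

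**Lemma 6** (The price of discovering a gap)**.** *For all sufficiently large $\ell$, there is a function $\Psi(s,t)\ge N_2^2/[B^2(\varepsilon+Q_2)]$ such that, for every bounded stopping time $\tau\ge1$,*

$$\mathbb E_W\Psi(S_\tau,\tau)\le\mathbb E_W\int_0^\tau(c(t)+20\varepsilon)\,dt.$$

*Proof.* Write $z=s/\sqrt t$ and $\mathcal L=\partial_t+\frac12\partial_s^2$. Then $\mathcal L(tf(z))=f-\frac12zf'+\frac12f''$. With $\chi(y)=\cosh y-1-y^2/2$, define

$$G(s,t)=\int_0^\infty\cos^2a(\theta)\,\chi(\theta s)e^{-\theta^2t/2}\frac{d\theta}{\theta^3},\qquad g(z)=\int_0^\infty\chi(yz)e^{-y^2/2}\frac{dy}{y^3}.$$

Since $\mathcal L[\chi(\theta s)e^{-\theta^2t/2}]=\frac14\theta^4s^2e^{-\theta^2t/2}$, we have $\mathcal LG=c(t)z^2/4$ and $\mathcal L(tg)=z^2/4$.

Let $v$ be the even function that vanishes on $[-1,1]$ and satisfies

$$v(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy\qquad(z>1).$$

On $z>1$, the function $v-\frac12zv'+\frac12v''$ has second derivative zero. At $1+$ it has value one and derivative zero. Hence $\mathcal L(tv)=\mathbf 1\{|z|>1\}$.

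Put $j=v-\kappa g$. We have $g'''(z)=e^{z^2/2}\int_0^ze^{-y^2/2}dy$ and $\kappa\sqrt{\pi/2}=2e^{-1/2}$. The exponentially growing terms therefore cancel:

$$j'''(z)=\kappa e^{z^2/2}\int_z^\infty e^{-y^2/2}\,dy\in(0,\kappa]\qquad(z>1).$$

In particular, $|j(z)|=O(1+|z|^3)$. Define

$$\Psi=\kappa G+t\,c(t)\big(j(z)+\varepsilon z^4\big)+\varepsilon t.$$

**Domination for large $|z|$.** For $y\ge0$,

$$\frac{(\sinh y-y)^2}{\cosh y}\le\sinh y-y\le\chi(y)+\frac{y^3}6.$$

Cauchy–Schwarz and $\omega'^2=\kappa\rho'\ell$ give

$$\frac{N_2^2}{B^2Q_2}\le\kappa\int_\gamma^1\cos^2a(\theta)\,\frac{(\sinh\theta s-\theta s)^2}{\cosh\theta s}\,e^{-\theta^2t/2}\frac{d\theta}{\theta^3}\le\kappa G+t|z|^3.$$

Choose a constant $z_0$ such that $c_0(j(z)+\varepsilon z^4)\ge|z|^3$ for $|z|\ge z_0$. The required domination holds in this range.

**Domination for $|z|\le z_0$.** Substitute $y=\theta\sqrt t$ in $G$ and $N_2$. The Lipschitz property gives $|\cos^2a(y/\sqrt t)-c(t)|=O((1+|\log y|)/\ell)$. Thus, uniformly in $t$,

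$$G=t\,c(t)g(z)+O(t/\ell),\qquad N_2=O(B\sqrt t/\ell).$$

Since $v\ge0$, we obtain $\Psi\ge\varepsilon t-O(t/\ell)\ge N_2^2/(\varepsilon B^2)$ for large $\ell$.

**Drift.** By (4) and $6z^2-z^4\le18-z^4/2$, for large $\ell$,

$$\mathcal L\Psi=c\,\mathbf 1\{|z|>1\}+\varepsilon c\,(6z^2-z^4)+tc'(j+\varepsilon z^4)+\varepsilon\le c+20\varepsilon.$$

Itô's formula applies because $v'$ is locally Lipschitz. As $\Psi\ge0$, localization and Fatou's lemma give, for $0<t_1<1$,

$$\mathbb E_W\Psi(S_\tau,\tau)\le\mathbb E_W\Psi(S_{t_1},t_1)+\mathbb E_W\int_{t_1}^\tau(c+20\varepsilon)\,dt.$$

For $\xi\sim N(0,1)$, we have $\mathbb Eg(\xi)=\int_0^\infty[1-(1+y^2/2)e^{-y^2/2}]y^{-3}dy<\infty$. Since $G\le tg$, the first term on the right is $O(t_1)$. Let $t_1\downarrow0$. □

### A.4 Information in one stream

**Lemma 7** (Information per observation)**.** *There is an absolute constant $C$ such that, eventually, every stream and stopping time satisfy $\mathbb E_0r_\tau^2\le(1+C\varepsilon)B^2\,\mathbb E_0\tau$.*

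*Proof.* We may assume $\tau\ge1$. A one-observation stream has $r=\tanh(uS_1)$, so $\mathbb E_0r^2\le u^2(1+u^2)$. This suffices.

For a cell, eventually $e_u\ge1-\varepsilon$ for all $t\le n_*$. Hence

$$|N_1|\le\frac{Bm|s|e_u}{1-\varepsilon},\qquad Q\ge(1-3\varepsilon)e_u+(\varepsilon+Q_2).$$

Before the label is read, Cauchy–Schwarz and Lemma 6 give

$$Qr_t^2=\frac{(N_1+N_2)^2}{Q}\le(1+C\varepsilon)B^2m^2s^2e_u+B^2\Psi.$$

After the label is read, $r$ equals $h(\theta)$ or, for a tie, $\tanh(uS_{n_*})$. Since $u\le Bm$,

$$Q\,\mathbb E_0[r^2\mid S_1,\dots,S_{n_*}]\le B^2m^2s^2e_u+\eta_0^2Q.$$

The stopping time does not depend on the label, because $\{\tau=n_*\}=\{\tau>n_*-1\}$. Let $\mathbb E_u$ denote expectation under the equal mixture of drifts $\pm u$, whose density is $e_u$. Combining the two cases,

$$\mathbb E_0r_\tau^2\le(1+C\varepsilon)B^2\,\mathbb E_u[m(\tau)^2S_\tau^2]+B^2\,\mathbb E_W\Psi(S_\tau,\tau)+\eta_0^2P_0(\tau=n_*).$$

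We bound the three terms in turn. Writing $S_t=W_t\pm ut$, Itô's formula and the monotonicity of $m$ give

$$\mathbb E_u[m(\tau)^2S_\tau^2]\le(1+\varepsilon)\,\mathbb E_u\int_0^\tau m^2\,dt+(1+\varepsilon^{-1})u^2n_*\,\mathbb E_u\tau.$$

Lemma 6 and $e_u\ge1-\varepsilon$ give

$$\mathbb E_W\Psi(S_\tau,\tau)\le(1-\varepsilon)^{-1}\,\mathbb E_u\int_0^\tau(c+20\varepsilon)\,dt.$$

The third term is at most $\eta_0^2\mathbb E_0\tau/n_*\le\varepsilon B^2\mathbb E_0\tau$. Now use $m^2+c\le1$, $u^2n_*\to0$, and $(1-\rho')\mathbb E_u\tau\le\mathbb E_0\tau$. □

*Proof of Proposition 3.* To apply Lemma 5, we truncate $r$ at $\eta=1/L$. Eventually $\eta_0\le\eta$, so $|r|>\eta$ requires drift $\pm u$ and a final sum $S$ with $u|S|>\eta$. Since $u^2n_*=O(L^2e^{-2\varepsilon L})$, a Gaussian tail bound and (1) give

$$P_0(|r|>\eta)\le\exp(-e^{\varepsilon L})\le\Delta^{10}.$$

Replace $r$ by $r\mathbf 1\{|r|\le\eta\}$, which has mean zero by symmetry. Each stream's law changes by at most $\Delta^{10}$ in total variation. A transcript of $T=O(\Delta^{-2})$ rounds uses at most $T$ streams, so its law changes by $o(1)$.

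The norm $\|r_\tau\|_2$ changes by at most $\Delta^5=o(B)$. Thus the hypotheses of Lemma 5 hold with

$$J=(1+C'\varepsilon)\,\Delta^2/\sin^2\varphi_1$$

for an absolute constant $C'$.

Suppose $T\le(1-\varepsilon_0)q_\delta^2\sin^2\varphi_1/\Delta^2$ along a subsequence, with $\varepsilon_0>0$ fixed. For small enough $\varepsilon$, there is a constant $I<q_\delta^2$ with $JT\le I$. Every procedure then has worst-case error at least $\Phi(-\sqrt I)-o(1)>\delta$. □

## B PROOFS FOR ONE-SIGMA SCREENING

We use the notation of Section 3 and the hypotheses of Proposition 4. All estimates are uniform over $\mathcal M$. Eventually $\omega^2=\kappa\rho L=O(1)$. The definitions and (1) then give

$$\log A=o(L),\qquad\ell\sim L,\qquad\rho A^2=O(1),\qquad\gamma_1\to0,\qquad\gamma_0/\Delta\to\infty,\qquad\zeta\to\infty,$$

$$H\asymp1,\qquad\Theta\asymp\omega,\qquad M\omega\to\infty,\qquad\frac\omega M\sim\rho k\to0,\qquad T\asymp\frac{\rho L}{\Delta^2},\qquad m\asymp\frac{\rho k}{\Delta^2}.$$

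Put $N=10n_0$. Eventually $N$ and $m+m'$ are at most $\Delta^{-3}$.

We extend each query's path to all times and use time inversion: $X_r=rS_{1/r}$ is a standard Brownian motion started at $X_0=\theta$.

### B.1 Survival probabilities

**Lemma 8** (Survival under the one-sigma rule)**.** *For $t\ge t_0$ and $y=t_0(x^2-1/t)_+$,*

$$\frac yk\Big(1-\frac{y+10}{4k}\Big)\le\mathbb P(\tau>t\mid S_t=tx)\le\frac yk.$$

*Proof.* The claim is immediate if $y=0$. By scaling and symmetry, assume $t_0=1$ and $x>t^{-1/2}$. Start $X$ from $x$ at time $1/t$, and let $Y_r=X_r^2-r$. Stop when $Y$ reaches zero or $r$ reaches one, and call the stopped value $Y_*$. The probability in question is $\mathbb E\min\{1,Y_*/k\}$. Since $Y$ is a martingale, $\mathbb EY_*=y$. This proves the upper bound.

Up to this stopping time, the process

$$Y_r^2+8r^{3/2}(X_r-\sqrt r)+10(1-r)Y_r$$

is nonnegative and has drift $-6(X_r-\sqrt r)^2$. Its initial value is at most $y^2+10y$, because $Y_r\ge2\sqrt r(X_r-\sqrt r)$. Hence $\mathbb EY_*^2\le y^2+10y$. The lower bound follows from $\min\{Y_*,k\}\ge Y_*-Y_*^2/(4k)$. □

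Averaging over $S_t$ gives, for $Z\sim N(0,1)$,

$$\mathbb P_\theta(\tau>t)\le\frac{t_0}{kt}\,\mathbb E\big((Z+\theta\sqrt t)^2-1\big)_+\le\frac{t_0}k\Big(\theta^2+\frac1t\Big). \tag{5}$$

For a main run with $\theta=0$, let $\nu$ be the law of $\tau$ restricted to $(1,\infty)$. Since $\mathbb E(Z^2-1)_+=\kappa/2$, Lemma 8 gives, uniformly in $t\ge1$,

$$\nu(t,\infty)=\frac\kappa{2kt}\big(1+O(1/k)\big). \tag{6}$$

Let $f\ge0$ be nonincreasing and Lipschitz, and let $1\le b\le n_1$. Integration by parts, (6), and $\ell=O(k^2)$ yield

$$\int_1^btf(t)\,\nu(dt)=\frac\kappa{2k}\int_1^bf(t)\frac{dt}t+O(f(1)). \tag{7}$$

We evaluate such integrals with the substitution $\frac\kappa{2k}\frac{dt}t=-M\,d\alpha$.

### B.2 The weights

**Lemma 9** (Asymptotic weights)**.** *Uniformly over the indicated ranges,*

$$x-\lambda(x)=(1+o(1))\,x\sqrt{H(x^{-2})}\qquad(0<|x|\le2),$$

$$p(x)=(1+o(1))\,H(x^{-2})\,x^2/k\qquad(\gamma_1<|x|\le2),$$

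$$p'(x)=(1+o(1))\,x^2/(k\gamma_1^2)\qquad(\gamma_0<|x|\le\gamma_1).$$

*Proof.* For $p$ and $p'$, apply Lemma 8 at $n=A^2/x^2$, where $y=t_0x^2(1-A^{-2})\le4$. The deadline of a main run contributes the factor $H(n)$. This is $(1+o(1))H(x^{-2})$, because $\log A=o(\ell)$.

For $\lambda$, take $x>0$ by symmetry. Before time $n$, the bridge has density $\phi_{n-t}(nx-S_t)/\phi_n(nx)$ relative to Wiener measure, where $\phi_v$ is the $N(0,v)$ density. Under Wiener measure, given $\tau=t>1$, the values $S_\tau=\pm\sqrt t$ are equally likely. Therefore

$$\lambda(x)=\int_1^{n\wedge n_1}w(t)H(t)\sqrt t\;\mathcal R(x\sqrt t)\,\nu(dt),$$

where

$$\mathcal R(y)=\sqrt{b_y}\,\sinh(b_yy)\,e^{-b_yy^2(1+A^{-2})/2},\qquad b_y=(1-y^2/A^2)^{-1}.$$

For $y\le1$, we have $\mathcal R(y)=y+O(y^3)$. For $1\le y<A$, we have $\mathcal R(y)\le\sqrt{b_y}\,e^{b_y(y-y^2/2)}=O(1)$. Indeed, $b_y$ is bounded for $y\le3$, and the exponent is at most $-3b_y/2$ for $y\ge3$.

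Let $t_x$ be $x^{-2}$ clipped to $[1,n_1]$. By (6) and $w=O(\omega/M)$, the cubic remainder on $t\le t_x$ contributes $O(x\omega/(Mk))=o(x)$. The same bound holds for the entire range $t>t_x$. By (7), the remaining term is

$$x\int_1^{t_x}twH\,d\nu=x\cos\varphi_1\int_{\alpha(t_x)}^{\varphi_1}\frac{\sin\alpha}{\cos^2\alpha}\,d\alpha+O\Big(\frac{x\omega}M\Big)=x\Big(1-\sqrt{H(x^{-2})}+o(1)\Big).$$

Since $H\asymp1$, the claim follows. □

### B.3 Idealized scores

For $\theta\ne0$, let $\bar\Lambda=\sup\{t:|z_t|\le A\}$ on the full path, and let $\bar\theta=S_{\bar\Lambda}/\bar\Lambda$. For $\theta=0$, set $\bar\Lambda=\infty$ and $\bar\theta=0$. Define

$$\bar F=w(\tau)S_\tau\,\mathbf 1\{|\bar\theta|\le2,\ \tau<\Gamma\wedge\bar\Lambda\}+\frac{\bar\theta-\lambda(\bar\theta)}{p(\bar\theta)}\,\mathbf 1\{\gamma_1<|\bar\theta|\le2,\ \tau\wedge\Gamma>\bar\Lambda\},$$

$$\bar F'=\frac{\bar\theta-\lambda(\bar\theta)}{p'(\bar\theta)}\,\mathbf 1\{\gamma_0<|\bar\theta|\le\gamma_1,\ \tau\wedge\Gamma>\bar\Lambda\}.$$

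**Lemma 10** (Agreement)**.** *The event*

$$\mathcal G=\big\{|W_t|\le\tfrac A4\max(\sqrt t,\,t/\sqrt N)\text{ for all }t\ge1\big\}$$

*eventually has probability at least $1-\Delta^{100}$. On $\mathcal G$, a run's score equals its idealized score, and the run ends by time $\min\{N,\max(t_0,6A^2/\theta^2)\}$.*

*Proof.* Apply the Brownian maximal inequality on dyadic intervals covering $[1,N]$, and to the inverted path for $t\ge N$. This gives $\mathbb P(\mathcal G^c)\le2(\log_2N+2)e^{-A^2/64}\le\Delta^{100}$.

On $\mathcal G$, we have $|z_t-\theta\sqrt t|\le A/4$ for $1\le t\le N$. The length bound follows from $\sqrt6-1/4>2$. We also obtain three facts.

1. At $t=A^2/4$, we have $|z_t|<A$. Hence $|\bar\theta|\le2$.
2. If $|z_\Gamma|>A$, then $|\theta|\sqrt\Gamma\ge3A/4$, so $|z_{9\Gamma}|\ge2A$. Hence no run reaches time $10\Gamma$.
3. If a run is confirmed at time $\sigma$, then $|\theta|\sqrt\sigma\ge7A/4$. Hence $|z_t|\ge\frac32A\sqrt{t/\sigma}>A$ for all $t\ge\sigma$.

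If the query is not admitted, both scores are zero. If it is dropped before $\Gamma$, then $\tau<\bar\Lambda$, and the scores agree by fact 1. If the run ends at $t\ge\Gamma$ with $|z_t|\le A$, then $\tau,\bar\Lambda\ge\Gamma$, and both scores are zero.

By fact 2, the only remaining case is confirmation. Fact 3 then gives $\bar\Lambda=\Lambda$ and $\tau=\infty$. If $\hat\theta$ lies in the scoring range, then $\Lambda\ge t_0$. Moreover $\Gamma>\Lambda$, since otherwise the run would have expired by time $\Lambda$. The scores again agree. □

**Lemma 11** (Bias and variance)**.** *For queries drawn from $\mathcal D$,*

$$|\mathbb E\bar F+\mathbb E\bar F'-V|\le u\,\frac{\cos\varphi_1}{\cos\varphi_0}+o(\Delta),$$

$$\mathbb E\bar F^2\le(1+o(1))\frac\Theta M,\qquad\mathbb E\bar F'^2=O(\rho k\gamma_1^2),\qquad|\bar F|=O(m\Delta/A).$$

*Proof.* Fix $\theta\ne0$. The time $R=1/\bar\Lambda=\inf\{r:|X_r|\le A\sqrt r\}$ is a stopping time for $X$. For every $r$,

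$$\theta^2+\mathbb E(R\wedge r)=\mathbb EX_{R\wedge r}^2\ge A^2\,\mathbb E(R\wedge r).$$

Thus $\mathbb ER\le\theta^2/(A^2-1)$. It follows that $\bar\theta=X_R$ satisfies $\mathbb E\bar\theta=\theta$ and $\mathbb E\bar\theta^2\le2$. It has the sign of $\theta$, so $\mathbb E|\bar\theta|=|\theta|$. For $x\ge2|\theta|$,

$$\mathbb P_\theta(|\bar\theta|>x)\le\mathbb P_\theta(|X_{x^2/A^2}|>x)\le2e^{-A^2/8}. \tag{8}$$

By the strong Markov property at $R$, the path $S$ on $[0,\bar\Lambda]$ given $\bar\theta=x$ is exactly the bridge that defines $\mathbb P^x$.

**Bias.** By the definitions of $p,p',\lambda$, the conditional means of $\bar F$ and $\bar F'$ given $\bar\theta=x$ sum to $x$ when $\gamma_0<|x|\le2$. They sum to $\lambda(x)$ when $|x|\le\gamma_0$, and to zero when $|x|>2$. Hence

$$\theta-\mathbb E_\theta\bar F-\mathbb E_\theta\bar F'=\mathbb E_\theta[\bar\theta-\lambda(\bar\theta);\,|\bar\theta|\le\gamma_0]+\mathbb E_\theta[\bar\theta;\,|\bar\theta|>2].$$

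Since $\gamma_0^{-2}\ge n_1$, Lemma 9 bounds the first term in absolute value by

$$(1+o(1))\,\frac{\cos\varphi_1}{\cos\varphi_0}\,\min(|\theta|,\gamma_0).$$

The second term is $o(\Delta)$ by (8) and Cauchy–Schwarz. For $\theta=0$, the bias is zero by symmetry. Finally, $\mathbb E\min(|D(X)|,\gamma_0)\le u+\rho\gamma_0=u+\Delta/A$.

**Second moments.** The two terms of $\bar F$ have disjoint supports. By a change of measure, $\cosh y\le e^{y^2/2}$, and (7), the first term has second moment at most

$$\int_1^{n_1}tw^2H\cosh(\theta\sqrt t)e^{-\theta^2t/2}\,d\nu\le\frac1M\int_{\varphi_0}^{\varphi_1}\tan^2\alpha\,d\alpha+O\Big(\frac{\omega^2}{M^2}\Big)=\frac{\Theta-\omega+o(\omega)}M.$$

Given $\bar\theta=x$ in its scoring range, the second term has second moment $(x-\lambda(x))^2/p(x)=(1+o(1))k$, by Lemma 9. Since $\gamma_0\ge2u$, inequality (8) gives $\mathbb P(|\bar\theta|>\gamma_0)\le(1+o(1))\rho$ for a deployment query. The second term therefore contributes at most $(1+o(1))\rho k=(1+o(1))\omega/M$. Adding the two contributions bounds $\mathbb E\bar F^2$. The same argument with $p'$ bounds $\mathbb E\bar F'^2$.

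Finally, Lemma 9 gives $|\bar F|=O(k\sqrt{n_1})=O(k\rho/(A\Delta))=O(m\Delta/A)$. □

### B.4 Budget and correct selection

**Lemma 12** (Cost)**.** *With probability $1-o(1)$, all runs finish within $T$ rounds. Their expected number of rounds on diagnostic queries is $o(T)$.*

*Proof.* Every run has length at most $N$. By Lemma 10 and (5), the expected cost of a run with gap $\theta$ is at most

$$t_0+2+\frac{t_0}k\Big(\min\{\theta^2N,6A^2\}+\log\frac N{t_0}\Big). \tag{9}$$

The deployment average of the minimum is at most $\Delta^2N+6\rho A^2=O(1)$. For side runs, $N/t_0=10A^8$. Their total expected cost is therefore

$$O\big(m'\gamma_1^{-2}(1+k^{-1}\log A)\big)=O\big(\rho L/(\zeta\Delta^2)\big)=o(T).$$

For a main run, (9) shows that diagnostic queries contribute $O(\rho(1+A^2/k))=o(1)$ to the expected cost. Since $m=o(T)$, the second claim follows.

If $|\theta|\le u$, then $|\theta|\sqrt{n_1}\le\rho/A\to0$. On $\mathcal G$, a main run on such a query ends by time $\max(1,\tau\wedge\Gamma)$. The first inequality in (5) bounds its expected cost by

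$$3+(1+o(1))\frac\kappa{2k}\int_1^{n_1}H(t)\frac{dt}t=(1+o(1))\,M\Theta\cos^2\varphi_1.$$

The main runs thus have total expected cost at most $(1-\varepsilon+o(1))T$. They are independent, and each costs at most $10n_1+1=o(T)$. Their total cost therefore has variance $o(T^2)$. Chebyshev's inequality for the main runs and Markov's inequality for the side runs prove the first claim. □

*Proof of Proposition 4.* By Lemmas 10 and 12 and a union bound over the runs, we may ignore the budget cap and use the idealized scores. This changes the error probability by $o(1)$.

Take any sequence of instances in $\mathcal M$, and assume $V\ge\Delta$ by symmetry. Lemma 11 and (2) give $\mathbb E\hat V\ge d-o(\Delta)$, where

$$d:=\Delta\Big(1-\beta\,\frac{\cos\varphi_1}{\cos\varphi_0}\Big)=\Delta\,\Theta\cot\varphi_1\ \ge\ (1-\beta)\Delta.$$

The side average has variance $O(\Delta^2/\zeta)=o(d^2)$. The main average has variance at most $(1+o(1))s^2$, where

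$$s^2=\frac{\Theta^2\cos^2\varphi_1}{(1-\varepsilon)T},\qquad\frac ds=\frac{\Delta\sqrt{(1-\varepsilon)T}}{\sin\varphi_1}\longrightarrow q_\delta\sqrt{(1-\varepsilon)(1+3\varepsilon)}>q_\delta.$$

The summands $\bar F_i/m$ of the main average are independent and bounded by $O(\Delta/A)=o(s)$.

Pass to a subsequence on which the variance of this average, divided by $s^2$, converges. Apply Chebyshev's inequality if the limit is zero, and Lindeberg's central limit theorem otherwise. In both cases,

$$\limsup\mathbb P(\hat V\le0)\le\Phi\Big(-q_\delta\sqrt{(1-\varepsilon)(1+3\varepsilon)}\Big)<\delta.$$

The sequence of instances was arbitrary, so the bound holds uniformly over $\mathcal M$. The statement about diagnostic queries is part of Lemma 12. □
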